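# Ordered Bell Numbers and the Complexity of Optimal Bayesian Network Search on Super-structures of Small Cutwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the search for an optimal Bayesian network inside a super-structure whose vertices are given in an order with at most $k$ edges leaving each prefix. Kojima et al. (2010) bounded the work at such a cut by a factorial in $k$, and suggested from experiments that a single exponential may be enough. We determine the worst-case cost up to polynomial factors, relative to satisfiability. Let $F_k\sim k!/(2(\ln 2)^{k+1})$ be the $k$-th ordered Bell number. We give an algorithm for explicitly listed scores that takes $F_k$ times a polynomial. We then prove that, for polynomially bounded integer scores, the problem is equivalent to CNF satisfiability on a given path decomposition of width $\log_2F_k$. The reduction from satisfiability needs only BDeu scores of binary data and super-structures of maximum degree three. The equivalence is unconditional. It shows that a single-exponential search exists for such scores if and only if satisfiability on width $p$ can be decided in $2^{O(p/\log p)}$ times a polynomial. Under the primal pathwidth strong exponential time hypothesis, the factor $F_k$ cannot be lowered to $F_k^{1-\varepsilon}$.

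**Keywords:** Bayesian networks, structure learning, ancestral constraints, cutwidth, fine-grained complexity

## 1. Introduction

An exact search for a Bayesian network can be split along a small edge cut of its super-structure, because the score is a sum of local terms. The obstacle is acyclicity, since a cycle may cross the cut many times. Kojima et al. (2010) handled this by enumerating the directions of the cut edges together with *nested ancestral constraints*, which forbid certain paths through a cluster. For $k$ cut edges they bounded the number of cases by $k!\,2^k$. Their pruning rule removed most cases in experiments, and they suggested that the real number may be $O(\beta^k)$ for a constant $\beta$.

This leaves a basic question about every divide-and-conquer search: how much does a cut of $k$ edges cost? Counting the cases of one algorithm cannot answer it, since another algorithm might avoid ancestral constraints altogether. Hard examples with artificial scores would also be inconclusive, since scores computed from data have additional structure.

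In this study, we answer the question for searches that absorb the vertices in a given linear order. The answer is expressed by the ordered Bell number $F_k$, the number of ordered partitions of a $k$-element set. It grows as $\Theta(\sqrt k\,(k/(e\ln 2))^k)$ (Flajolet and Sedgewick, 2009). We prove three statements.

- If every cut of the order has at most $k$ edges and the scores are listed explicitly, an optimal network can be found in $F_k$ times a polynomial (Theorem 1).
- If the scores are also polynomially bounded integers, the problem reduces to satisfiability on pathwidth $\log_2F_k$ plus a logarithmic term (Theorem 3).
- Satisfiability on pathwidth $\log_2F_k$ reduces to the search problem with cuts of $k+O(1)$ edges, maximum degree three, and BDeu scores computed from binary data (Theorem 4).

Thus a cut of $k$ edges is worth $\log_2F_k$ Boolean variables, up to logarithmic terms, and running times transfer between the two problems with polynomial loss (Theorem 5). In particular, an algorithm that improves on the enumeration of nested constraints by a factor $1.01^k$ would improve standard dynamic programming for satisfiability by a superpolynomial factor.

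The main idea is to use the ancestral constraints at a cut as a rewritable memory. This memory must be updated in place, because even one spare edge costs a factor of order $k$. It must also be protected against errors, because a directed path imposes only inequalities. We meet both requirements with a constant number of spare edges.

## 2. Related Works

Let $G=(V,E)$ be a super-structure on $n$ vertices. For each vertex $v$ we are given a list of allowed parent sets $P$, consisting of neighbors of $v$, with rational scores $s(v,P)$. The task is to find a directed acyclic graph (DAG) that uses allowed parent sets and minimizes

$$\sum_{v\in V}s(v,Pa(v)). \tag{1}$$

We write $L$ for the input length. A *layout* is an ordering of $V$. Its *width* is the largest number of edges between a prefix and the remaining vertices, and the smallest possible width is the *cutwidth*. A layout of width $k\ge1$ is always part of the input.

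### 2.1 Constrained Optimal Search

Problem (1) is NP-hard (Chickering, 1996). Perrier et al. (2008) studied optimal search under a super-structure. Friedman et al. (1999) proposed enumerating the orderings of the separators in a cluster tree. Kojima et al. (2010) used edge cuts instead, with the bound $O((k!\,2^k)^2)$ for one merge. A layout corresponds to merging single-vertex clusters one after another.

### 2.2 Width Parameters

Ordyniak and Szeider (2013) gave a linear-time algorithm for super-structures of bounded treewidth and bounded degree, and proved W[1]-hardness for treewidth alone. Ganian and Korchemna (2021) obtained fixed-parameter algorithms for feedback edge parameters and hardness for tree-cut width. These results do not determine the optimal dependence on the width.

### 2.3 Superexponential Lower Bounds

The closest lower bound is due to Bonamy et al. (2018), in the framework of Lokshtanov et al. (2018). They excluded a $2^{o(w\log w)}$ dependence on treewidth $w$ for directed feedback arc set, which is a search with additive scores. That result leaves the constant in the exponent unspecified and assumes the exponential time hypothesis. Subexponential algorithms for 3-SAT have recently been announced (see the note in Hirahara et al., 2026), and we do not use that hypothesis.

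### 2.4 Satisfiability on Bounded Pathwidth

A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags. The variables of each clause lie together in some bag, and the bags containing any one variable are consecutive. We take the *width* to be the largest bag size, which is one more than usual.

Given a decomposition of width $p$, satisfiability takes $2^p$ times a polynomial. The *primal pathwidth strong exponential time hypothesis* (pw-SETH) of Lampis (2025) says that the base 2 cannot be lowered, even for 3-CNF. Iwata and Yoshida (2015) and Lampis (2025) proved width-preserving equivalences between this problem and many others. We follow them in viewing it as nondeterministic computation with limited memory.

Optimal bases are known for several single-exponential problems on cutwidth (e.g., Bojikian et al., 2025). We know of no earlier equivalence that is accurate to polynomial factors for a graph problem with a $k^{\Theta(k)}$ dependence.

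### 2.5 Coding Techniques

Our codes adapt the approximate-eigenvector method of Adler et al. (1983) and the small carries used by Duda (2009) and Dodis et al. (2010). Our error check adapts the checksum of Berger (1961) for one-directional errors.

## 3. Optimal Search with Patterns

We first describe the information kept at a cut and a simple machine that operates on it. We then derive the search algorithm and compare this machine with one that stores bits.

### 3.1 Patterns

**Definition 1 (pattern)** *Give each of the registers $1,\dots,K$ a sign, $+$ or $-$, and give them distinct real values. The resulting* pattern *records the signs and, for every two registers of opposite signs, which is below the other. The values are a* realization *of the pattern.*

Think of the registers as the edges of a cut, positive if they leave the prefix and negative if they enter it. A path from an entering edge to a leaving edge is forbidden when the leaving edge is the lower one. If the cut edges have distinct endpoints, a pattern is exactly a direction map together with a nested ancestral constraint set in the sense of Kojima et al. (2010).

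Sort a realization and call its maximal runs of equal sign *blocks*. List the blocks from bottom to top, and list each block by increasing register index. This gives the *list* $\pi_1,\dots,\pi_K$. It depends only on the pattern, because of the following rule.

> (R) Registers of opposite signs are listed as the pattern orders them. Registers of equal sign are ordered through a register of the other sign lying between them, if there is one, and by index otherwise.

The *word* of the pattern has letters $(d_i,t_i)$ for $1\le i\le K$, where $t_i$ is the sign of $\pi_i$ and

$$d_i=|\{j>i:\pi_j<\pi_i\}|\in\{0,\dots,K-i\}.$$

A word with digits in these ranges is *admissible* if $t_i=t_{i+1}$ implies $d_i\le d_{i+1}$.

**Lemma 1** *For $K\ge1$, patterns correspond bijectively to admissible words, and there are $2F_K$ of them. Moreover, $3F_K\le F_{K+1}\le(2K+1)F_K$.*

**Proof** A pattern is the same as an ordered partition into blocks together with the sign of the first block. The digits $d_i$ form the Lehmer code, which is a bijective encoding of permutations. We have $\pi_i<\pi_{i+1}$ if and only if $d_i\le d_{i+1}$, so admissibility says exactly that each block is sorted. Finally, a new element can be added to an ordered partition with $b$ blocks in $2b+1$ ways. ■

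### 3.2 Programs

**Definition 2 (program)** *A* program *is a layered directed multigraph whose first and last layers are single nodes. Arcs join consecutive layers and carry instructions. Its* control size *is the size of its largest layer. A* run *is a path from the first layer to the last, together with memory contents that obey the instructions on the path. The initial memory is arbitrary.*

*A* bit program *stores bits. An instruction tests that a specified bit has a specified value, sets a bit, or skips.*

*A* pattern program *stores a pattern. An instruction does one of the following:*

- *tests that a register has a specified sign;*
- *tests that $x$ and $y$ have opposite signs and $x$ is below $y$;*
- *swaps the contents of two registers;*
- *resets $x$, that is, passes to any pattern that agrees with the current one on the other registers;*
- *skips.*

We describe programs by nondeterministic pseudocode. An instruction may be replaced by a subroutine that takes $K^{O(1)}$ steps and keeps $O(1)$ integers of magnitude $K^{O(1)}$. We store those integers in the node, called the *control*, and pad with skips. This multiplies the control size by $K^{O(1)}$. All such exponents are absolute constants, and all conversions between programs below take time polynomial in the program size and $K$.

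**Definition 3 (drifting run)** *In a* drifting run *of a pattern program, each register holds a sign and a real value. Before each instruction, the values of positive registers may increase and those of negative registers may decrease. Order tests require opposite signs and a strict inequality. Swaps exchange signs and values, and resets assign them arbitrarily.*

Drift models the position of a directed path in a topological order, as we follow the path along the layout.

**Lemma 2** *Every run gives a drifting run on the same path in which, after each instruction, the values realize the pattern of the run.*

**Proof** Start from a realization of the initial pattern. Only resets need an argument. Suppose $x$ is reset, and fix a realization of the new pattern. After $x$ is ignored, this realization and the current values have the same sequence of blocks.

Choose small disjoint intervals just above each positive block and just below each negative block. Let the members of each block drift into its interval, in the order of the new realization. All registers other than $x$ are now in the required linear order, and we insert $x$. ■

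### 3.3 Search Algorithm

Assign one of $k$ registers to each edge, from the time its earlier endpoint is processed until its later endpoint is processed. At each vertex we treat edges to earlier vertices first, so $k$ registers suffice. A positive sign directs an edge toward its later endpoint, and a negative sign toward its earlier endpoint. We also use four marker registers $m_1,\dots,m_4$.

**Algorithm 1: PatternSearch**
**Input:** Super-structure, layout of width $k$, and scored parent sets
**Output:** A pattern program on $k+4$ registers, with costs

For each vertex $v$ in layout order, the program does the following.

1. Choose an allowed parent set $P$, at cost $s(v,P)$.
2. Reset the markers. Test that their signs are $-,+,-,+$ and that each is below the next.
3. For each edge $uv$, starting with those for which $u$ is earlier:
   - (a) If $u$ is later than $v$, reset the register of $uv$.
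   - (b) If the edge enters $v$, test that it is below whichever of $m_1,m_2$ has the opposite sign.
   - (c) If the edge leaves $v$, require $u\notin P$, and test that it is above whichever of $m_3,m_4$ has the opposite sign.

**Theorem 1** *Given a layout of width $k$, problem (1) can be solved in time $F_k\,L^{O(1)}$.*

**Proof** We show that the parent sets chosen by runs are exactly those of the feasible DAGs.

Given a feasible DAG, number its vertices by integers $\tau(v)$ in topological order, and direct all edges of $G$ accordingly. Give an edge with tail $u$ a value near $\tau(u)+1/2$, and give $m_j$ the value $\tau(v)+j/10$ while processing $v$. All tests pass.

Conversely, take a run and apply Lemma 2. Let $\tau(v)$ lie strictly between the values of $m_2$ and $m_3$ at the end of the stage for $v$. During step 3, $m_2$ can only rise, $m_3$ can only fall, and the four markers stay in order. Hence an entering edge has value less than $\tau(v)$ when it is tested, and a leaving edge has value greater than $\tau(v)$.

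For either sign, the value of an edge at its tail is at most its value at its head. Thus $\tau$ increases along every edge. By step 3(c), each chosen parent sends an edge into $v$, so the parent sets form a DAG.

It remains to find a cheapest path through the pairs (program node, pattern). We route each reset through the restricted pattern on the other registers, so that each program arc contributes $O(F_{k+4})$ transitions. The program has polynomial size, and $F_{k+4}=O(k^4F_k)$ by Lemma 1. ■

### 3.4 Exchanging Patterns and Bits

We regard a bit string as a word of $K$ letters by dividing it into fields of $O(\log K)$ bits, some possibly empty. Throughout this section $K\ge2$.

**Definition 4 (sweep and code)** *A* sweep *is a nondeterministic automaton with $K^{O(1)}$ states. It visits positions $1,\dots,K$ in order, reads the old letter and writes a new one at each, and finally accepts or rejects. A sweep on admissible words must keep the newly written prefix admissible.*

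*A* code *is a deterministic letter-by-letter transducer with $K^{O(1)}$ states whose output and final state together determine its input.*

**Lemma 3** *In time $K^{O(1)}$ one can construct*

1. *a code from $\{0,1\}^p$ to admissible words, for some $p$ with $2^p\ge F_K/2$;*
2. *a code from admissible words to $\{0,1\}^{p'}$, for some $p'$ with $2^{p'}\le 2F_K$.*

The proof is in Appendix A. The next two lemmas relate sweeps to the instructions of a pattern program.

**Lemma 4** *A pattern program with two spare registers can perform any sweep on the word of its first $K$ registers, with control size and length $K^{O(1)}$.*

**Proof** Rule (R) can be evaluated by tests and one loop. Further counting loops find $\pi_i$ and read letter $i$.

*Overwriting one letter.* We show how to replace letter $i$ by $(d,t)$, provided that the resulting word is admissible. Let $u=\pi_i$ and $R=\{\pi_i,\dots,\pi_K\}$. Compute the element $v$ of $R$ that has exactly $d$ smaller elements in $R$. Call the contents of $R\setminus\{u\}$ *late*.

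Reset the two spare registers in two rounds, and test that they have opposite signs. For every $x\le K$ other than $u$, test that $x$ is above the spare of the opposite sign exactly when $x\in R$.

These tests can be passed. In the first round, make both spares positive and put them on top. The resulting pattern has a realization in which $\pi_j$ has value $j$ for all $j$. In the second round, move the spares to $i+1/3$ and $i+2/3$. From now on lateness can be tested against the spares, even after swaps.

If $u\ne v$, go through the indices $j$ strictly between $v$ and $u$, starting next to $v$, and swap $j$ with $v$ whenever the content of $j$ is late. Then swap $u$ with $v$. This moves the late contents onto $R\setminus\{v\}$ and preserves their order by index.

Finally, reset $v$. Test that its sign is $t$ and that, among the first $K$ registers of the other sign, exactly the late ones are above it. The value $i$ passes these tests.

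The new pattern is induced by a signed permutation whose $i$-th letter is $(d,t)$ and whose other letters are unchanged. That word is admissible, so it is the word of the new pattern.

*Performing a sweep.* At stage $i$, the letters before $i$ are new and the letters after $i$ are old. Position $i$ holds a placeholder with digit $0$, and its old letter is kept in the control. We start by saving letter 1 and overwriting it with $(0,+)$.

Suppose the sweep writes $(d,t)$ at position $i$. If $i<K$, we first save letter $i+1$ and overwrite it with $(0,-t)$. The word stays admissible, because positions $i$ and $i+1$ now both have digit $0$. We then write $(d,t)$ at position $i$. It is compatible with its left neighbor by Definition 4, and it differs in sign from its right neighbor. ■

**Lemma 5** *Every instruction of a pattern program can be simulated by $K^{O(1)}$ sweeps on the word of the pattern.*

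**Proof** A sweep can locate register $j$ by keeping the number $r$ of unlisted registers with index less than $j$. Initially $r=j-1$. Until $j$ is found, a digit less than $r$ decreases $r$ by one, and a digit equal to $r$ identifies $j$. This handles both kinds of test.

*Swaps.* It suffices to swap $j$ and $j+1$. If they lie in one block, they are consecutive letters of equal sign, and the pattern does not change. Otherwise, exchanging their names keeps every block sorted. Only the digit of the earlier of their two letters changes: it rises by one if that letter was $j$, and falls by one if it was $j+1$. The sweep guesses the case and verifies it.

*Resets.* By using swaps, we may assume that register $K$ is reset. A *small reset* writes any admissible word with the following two properties.

- After the letters of $K-1$ and $K$ are deleted, the old and new words coincide.
- Register $K-1$ keeps its sign, and is preceded by the same number of oppositely signed registers from $\{1,\dots,K-2\}$.

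This is a sweep, since the two sequences being compared are at most two letters out of step. The digits of registers $1,\dots,K-2$ never count $K-1$ or $K$. Hence a small reset preserves the pattern on $1,\dots,K-1$ and is a legal reset of $K$. By swapping before and after, any register $y\neq K$ can play the role of $K-1$.

Every reset of $K$ can be carried out in three phases. Raise its value to the top in a realization of the old pattern, choose its sign, and lower it to its place in a realization of the new pattern. This takes at most $2K$ steps. Each step either reverses a single pair $\{K,y\}$ or changes the sign of $K$ while it is on top. By (R), neither operation changes the list order of the registers other than $K$ and $y$. So each step is a small reset. ■

**Theorem 2** *The following conversions preserve the existence of a run.*

1. *A pattern program on $K\ge2$ registers with control size $Q$ can be converted into a bit program on at most $\log_2F_K+1$ bits with control size $QK^{O(1)}$.*
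2. *A bit program on at most $\log_2F_k$ bits with control size $Q$ can be converted into a pattern program on $k+3$ registers with control size $Q(k+1)^{O(1)}$.*

**Proof** Suppose a word $w$ is stored as its image under a code, with the final state of the code kept in the control. Any sweep on $w$ can then be simulated by one sweep on the image, as follows.

Guess the letters of $w$ and of the new word, and check them against the given sweep. Run the code on both guessed words. Compare the first output with the stored letters, and write the second output in their place. At the end, compare the first final state with the stored one, and store the second. By Definition 4, the comparisons succeed only if $w$ was guessed correctly. An initial sweep writes the image of an arbitrary word.

For the first statement, combine this simulation with Lemma 5 and the second code of Lemma 3. A bit program performs a sweep by reading one field at a time into its control and overwriting it.

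For the second statement, take $K=k+1$ and the first code. It stores at least $\log_2F_k$ bits, because $F_{k+1}\ge3F_k$. Each bit instruction is a sweep, and Lemma 4 performs the corresponding sweep on the image. ■

### 3.5 Reduction to Satisfiability

**Theorem 3** *Suppose the scores are integers of absolute value at most $W$, where $W\ge1$. Given a layout of width $k$ and a threshold, one can construct in time $(LW)^{O(1)}$ a CNF formula with a path decomposition of width at most*

$$\log_2F_k+O(\log(LW)),$$

*such that the formula is satisfiable if and only if the optimum of (1) is at most the threshold.*

**Proof** Keep the running cost of Algorithm 1 in the control, and compare it with the threshold at the end. Theorem 2 gives a bit program with $p\le\log_2F_{k+4}+1$ bits and control size $(LW)^{O(1)}$.

For each step $t$, introduce a group $a_t$ of $O(\log(LW))$ variables naming the arc taken, and variables $x_{t,j}$ for the bits after the step. The variables $x_{0,j}$ describe the initial memory. Require that consecutive arcs meet, and that each triple $(a_t,x_{t-1,j},x_{t,j})$ obeys the instruction. Each requirement involves $O(\log(LW))$ variables, so it needs $(LW)^{O(1)}$ clauses. The bags

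$$a_t\cup a_{t+1}\cup\{x_{t,1},\dots,x_{t,j}\}\cup\{x_{t-1,j},\dots,x_{t-1,p}\},$$

in lexicographic order of $(t,j)$, form the required decomposition. ■

## 4. Embedding Satisfiability in the Search

We now turn a pattern program into a super-structure and a data set. Each register will cost one edge per cut, and everything else will cost $O(1)$ edges.

### 4.1 Detecting Drift

**Lemma 6** *A pattern program $\Pi$ on $K\ge2$ registers can be converted into a program $\Pi'$ on the same registers such that $\Pi$ has a run if and only if $\Pi'$ has a drifting run. The control size grows by a factor $K^{O(1)}$.*

**Proof** Call a pair of opposite signs *inverted* if its positive member is the higher one. A *scan* determines the order of specified pairs by tests and counts the inversions among them. The program $\Pi'$ simulates $\Pi$ and keeps a counter in $\{0,\dots,K^2\}$, initially zero.

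- At the start, it scans all pairs and adds the count.
- Before a reset of $x$, it scans the pairs containing $x$ and subtracts the count.
- After that reset, it scans the pairs containing $x$ and adds the count.
- At the end, it scans all pairs, subtracts the count, and requires the counter to be zero.

A run of $\Pi$ gives a run of $\Pi'$, and hence a drifting run by Lemma 2.

Conversely, take a drifting run of $\Pi'$. Follow each content through swaps, from its creation until it is reset or the run ends. Every two coexisting contents of opposite signs occur in exactly one adding scan and exactly one later subtracting scan. Drift cannot undo an inversion, so each pair contributes at most zero to the final counter.

Since the total is zero, each pair has the same strict order in both of its scans. The difference of its two values is monotone in time, so the pair has that order throughout the interval between them. Thus the values between simulated instructions determine patterns, after any ties within one sign are broken. A pair keeps its order until one of its members is reset, so these patterns form a run of $\Pi$. ■

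### 4.2 Shrinking the Control

Call a program *thin* if its control size is at most a fixed absolute constant and each step uses at most one instruction other than skip. Storing a polynomial-size control in Boolean edges would cost $\Theta(\log K)$ edges. We store it instead in the positions of a few recognizable contents.

**Lemma 7** *Let $c$ be a positive integer constant and $K\ge4c^2$. A pattern program on $K$ registers with control size at most $K^c$ can be converted into a thin program on $K+2c+1$ registers, preserving the existence of a drifting run.*

**Proof** Put $r=2c$. We use $K+r$ registers called *slots*, and a *guard* register $g$ that is never reset or swapped. Since

$$\binom{K+r}{r}\ge(K/r)^r\ge K^c,$$

we can name the nodes of each layer by distinct sets of $r$ slots. The initial contents of the slots naming the first node are the *tokens*. They will always occupy the name of the current node. The other slots, in increasing order, hold the simulated registers.

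To *screen* a content, choose and pass one of two tests: that it is negative, or that it is above $g$. At the start we test that $g$ is negative and screen all contents other than the tokens. A screened content can never pass the test "below $g$". Either it has the wrong sign, or it is above $g$ and drift keeps it there.

To simulate a step, go through its arcs in a fixed order and choose exactly one. For the chosen arc, from node $S$ to node $S'$, do the following.

1. Test that every slot in $S$ is below $g$.
2. Execute the instruction on the slots outside $S$. After a reset, screen the new content.
3. Perform a fixed sequence of swaps that takes the contents of $S$ to $S'$ and preserves the slot order of all other contents.

The layers belonging to the other arcs are traversed by skips. The control records only whether the choice is pending, in progress or finished, together with one bit for screening. The two screening tests use separate layers. Hence the program is thin.

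Only tokens can pass step 1, so $S$ must be the current node. Every drifting run therefore gives a drifting run of the original program. For the converse, keep $g$ at a constant value below all values of the simulated run, and keep the tokens positive at constant values below $g$. ■

### 4.3 Building the Graph

**Definition 5 (orientation system)** *For an edge $e$ at a vertex $v$, let $[e\to v]$ be $1$ if $e$ is directed into $v$ and $0$ otherwise. An* orientation system *is a simple graph of maximum degree three with a set of linear equations at each vertex. The equations at $v$ are in the indicators $[e\to v]$, with coefficients and right sides in $\{-1,0,1\}$. A* solution *is an acyclic orientation that satisfies all equations.*

**Lemma 8** *From a thin program on $K$ registers one can construct, in polynomial time, an orientation system with a layout of width $K+O(1)$. The system has a solution if and only if the program has a drifting run.*

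**Proof** We build one gadget of constant size for each step.

*Boolean constraints.* A *pole* is a vertex whose indicators are required to be equal. It is a source, read as true, or a sink, read as false. Adjacent poles have opposite truth values, so a tree of poles supplies copies and negations of a variable.

A vertex adjacent to three poles, with indicators summing to one, imposes the relation $X$ that exactly one of them is true. As in Schaefer (1978), this relation expresses all Boolean constraints, since

$$x\vee y\vee z\iff\exists a,b,c,d:\ X(\neg x,a,b)\wedge X(b,y,c)\wedge X(c,d,\neg z).$$

To tie the direction of an edge to a variable, subdivide the edge into $e_1,e_2$ at a new vertex $v$, and join $v$ to a pole by an edge $e_3$. Require

$$[e_1\to v]+[e_2\to v]=1,\qquad [e_3\to v]=[e_1\to v].$$

Every edge added for Boolean constraints has a pole as an endpoint, so it lies on no directed cycle.

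*Ports and links.* The gadget has a left *port* and a right port for each register named by its instruction. Each port is a vertex attached to an in-tree and an out-tree. These are binary trees whose edges are forced toward the port and away from it, respectively.

For each ordered pair $(a,b)$ of distinct ports in the gadget, join a private leaf of the out-tree of $a$ to a private leaf of the in-tree of $b$. If this edge is directed from the former to the latter, we say that the *link* from $a$ to $b$ is on. Otherwise it runs from a source to a sink and lies on no cycle.

Join each right port by a *register edge* to the next left port of the same register, if there is one. Every port then has degree at most three. Each port has a Boolean sign variable. At both of its ends, a register edge is required to point forward in time exactly when the sign is positive.

*One step.* Consecutive gadgets share the current program node through $O(1)$ edges between poles. A Boolean constraint of constant arity requires the gadget to follow an arc of the program, either executing the instruction or skipping. It also imposes the following conditions.

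- A content that is not reset passes from its left port to the appropriate right port. The two signs agree, and the link between these ports is on, forward for a positive content and backward for a negative one.
- An executed sign test holds.
- An executed test "$x$ below $y$" requires opposite signs and turns on the link from the left port of $x$ to the left port of $y$.
- All other links are off.

Lay out the gadgets in time order. A cut contains at most one edge for each register, plus $O(1)$ edges meeting the current gadget.

*Correctness.* Given a solution, number the vertices topologically. At each instruction naming a content, give it the number of its left port. A newly reset content receives the number of its right port. Values of positive contents then increase, values of negative contents decrease, and all executed tests hold. This is a drifting run.

Conversely, a drifting run determines signs and links, and hence an orientation satisfying the equations. Label each port with the value of its content at that instruction. Labels weakly increase along register edges and passing links, and strictly increase along test links. A directed cycle therefore uses no test link. The register edges and passing links form disjoint paths, one for each content, so there is no cycle. ■

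### 4.4 Building the Data

We use the negative logarithmic BDeu score with any fixed positive equivalent sample size. Consider $N$ binary records and a parent set $P$ with $|P|\le3$. For fixed $a>0$, Stirling's formula gives $\ln\Gamma(t+a)=t\ln t-t+O(\log(t+2))$ over the integers $t\ge0$. Applied to the definition of BDeu, this yields

$$s(v,P)=N\,H(v\mid P)+O(\log N), \tag{2}$$

where $H$ is the empirical entropy. The BIC score also satisfies (2), so the next lemma holds for it as well.

**Lemma 9** *From an orientation system with a layout of width $k$, one can construct in polynomial time a super-structure $G$ of maximum degree three, a layout of width at most $k+1$, a binary data set, and an integer $\theta$ with the following property. With all parent sets in $G$ allowed, the optimal BDeu score is at most $\theta-2$ if the system has a solution, and at least $\theta+2$ otherwise.*

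**Proof** We first express the equations by weights on colliders, and then realize these weights by data.

*Collider weights.* Subdivide each edge $uv$ by a vertex $m$, and attach a new leaf $z$ to $m$. The resulting graph $G=(V,E)$ has maximum degree at most three and no cycle shorter than six. Placing $m$ and $z$ just after the earlier of $u,v$ increases the width by at most one.

Write $[a\to b\leftarrow c]$ for the indicator of a collider, and put

$$B_m=1-[z\to m\leftarrow u]-[z\to m\leftarrow v]+2[u\to m\leftarrow v].$$

In every orientation of $G$ we have $B_m\ge0$. Equality holds exactly when $z\to m$ and the path $u,m,v$ is directed. In that case the indicator of $m\to u$ equals $[z\to m\leftarrow v]$.

At each original vertex $u$, expand the sum of the squared residuals of its equations, using $x^2=x$ for indicators. Each quadratic term is a collider indicator at $u$. Replace each linear term by the collider indicator just described, and call the result $A_u$. We have $|A_u|\le c_0$ for an absolute integer constant $c_0$. Define

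$$J=\sum_uA_u+(2c_0+1)\sum_mB_m=J_0+\sum w_{avb}\,[a\to v\leftarrow b],$$

where the last sum is over the unordered two-edge paths of $G$. The $w_{avb}$ are bounded integers.

If $B_m=0$ for all $m$ adjacent to $u$, then $A_u$ is the sum of the squared residuals at $u$. Each nonzero $B_m$ affects only two vertices $u$. Hence $J$ is a nonnegative integer on orientations of $G$, and some acyclic orientation has $J=0$ if and only if the system has a solution.

*The records.* Put $\rho_{ab}=1$ for each edge $ab$, put $\rho_{ab}=w_{avb}$ for each path $a,v,b$, and put $\rho_{ab}=0$ otherwise. This is well defined because $G$ has no triangles or four-cycles.

Let $\Omega\subseteq\{-1,1\}^V$ be a multiset of polynomial size that is uniform on every set of at most four coordinates. For example, evaluate all polynomials of degree at most three at $n$ distinct points of a binary field of size $O(n)$, and keep one bit of each value.

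For each pair $\{a,b\}$, take $|\rho_{ab}|$ copies of $\Omega$ with column $b$ replaced by $\operatorname{sign}(\rho_{ab})$ times column $a$. Add unmodified copies until there are $M=Cn$ copies in all, where $C$ is a large integer constant. Repeat the whole collection $M^4$ times, so that $N=M^5|\Omega|$. Put $\epsilon=1/M$.

On any set $T$ of at most four variables, the empirical distribution has density $1+\epsilon g_T$ relative to the uniform distribution, where

$$g_T(x)=\sum_{\{a,b\}\subseteq T}\rho_{ab}\,x_ax_b.$$

Under the uniform distribution, $g_T$ has mean zero and second moment $\sum\rho_{ab}^2$. Its third moment is six times the sum of $\rho_{ab}\rho_{bc}\rho_{ac}$ over the three-element subsets of $T$. Since $(1+y)\ln(1+y)=y+y^2/2-y^3/6+O(y^4)$, we obtain

$$H(T)=|T|\ln2-\frac{\epsilon^2}{2}\sum_{\{a,b\}\subseteq T}\rho_{ab}^2+\epsilon^3\sum_{\{a,b,c\}\subseteq T}\rho_{ab}\rho_{bc}\rho_{ac}+O(\epsilon^4).$$

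For a set $P$ of neighbors of $v$, subtracting $H(P)$ from $H(P\cup\{v\})$ gives

$$H(v\mid P)=\ln2-\frac{\epsilon^2}{2}|P|+\epsilon^3\sum_{\{a,b\}\subseteq P}w_{avb}+O(\epsilon^4).$$

*The gap.* Let $D$ be a DAG in $G$ with $|D|$ arcs, and evaluate $J(D)$ by its collider formula. With $h=n\ln2-\epsilon^2|E|/2-\epsilon^3J_0$, we have

$$\sum_vH(v\mid Pa(v))=h+\epsilon^3\Big(J(D)+\frac M2\,(|E|-|D|)+O(1/C)\Big).$$

Here $|J(D)|=O(n)$, and the implicit constants do not depend on $C$. Choose $C$ so large that the error term has absolute value at most $1/8$ and that $J(D)+M/2\ge1$ for all $D$. The minimum is then at most $h+\epsilon^3/8$ if the system has a solution, and at least $h+7\epsilon^3/8$ otherwise.

Let $\theta$ be an integer within one of $N(h+\epsilon^3/2)$. For large $C$, the margin $3N\epsilon^3/8=3M^2|\Omega|/8$ exceeds the total error $O(n\log N)$ in (2) by at least three. ■

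### 4.5 Resulting Reduction

**Theorem 4** *There is an absolute constant $c_1$ with the following property. Given $k$ and a CNF formula $\varphi$ with a path decomposition of width at most $\log_2F_k$, one can construct, in time polynomial in $k$ and the input length,*

- *a super-structure of maximum degree three with a layout of width at most $k+c_1$,*
- *a binary data set, and*
- *an integer $\theta$,*

*such that the optimal BDeu score is at most $\theta-2$ if $\varphi$ is satisfiable, and at least $\theta+2$ otherwise.*

**Proof** By increasing $c_1$, we may assume that $k$ exceeds any fixed constant. A bit program with control size one checks $\varphi$ along the decomposition. It gives each variable a free cell and an arbitrary value when the variable enters, and it checks each clause by choosing one literal to test. It uses at most $\log_2F_k$ bits.

Theorem 2 turns this into a pattern program on $k+3$ registers with control size $k^{O(1)}$. The exponent does not depend on $\varphi$. Lemmas 6 and 7 therefore give a thin program on $k+O(1)$ registers that has a drifting run exactly when $\varphi$ is satisfiable. Lemmas 8 and 9 complete the construction. ■

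### 4.6 Complexity

We write $O^*$ to suppress factors polynomial in the input length.

**Theorem 5** *Let $T\ge1$ be a function with $T(p)\le T(p+1)\le2T(p)$ for all large integers $p$. The following statements are equivalent.*

1. *CNF satisfiability, given a path decomposition of width $p$, can be decided in time $O^*(T(p))$.*
2. *Problem (1) with integer scores written in unary, given a layout of width $k$, can be solved in time $O^*(T(\lceil\log_2F_k\rceil))$.*
3. *Given binary data and a super-structure of maximum degree three with a layout of width $k$, a network whose BDeu score is within one of the constrained optimum can be found in time $O^*(T(\lceil\log_2F_k\rceil))$.*

**Proof** Adding a logarithmic term to the argument of $T$ costs only a polynomial factor.

The first statement implies the second by Theorem 3. We find the optimal value by binary search, and then fix the parent sets one at a time by shortening their lists.

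The second statement implies the third. Multiply each local BDeu score by $4n$ and replace it by an integer within distance one. These integers are polynomially bounded, and an optimum for them is within $1/2$ of the true optimum.

Finally, assume the third statement. Given a formula of width $p$, take the least $k$ with $\log_2F_k\ge p$. Lemma 1 gives $k\le p+1$ and $\log_2F_{k+c_1}\le p+O(\log(p+2))$. We apply Theorem 4, find a network within one of the optimum, and compare its score with $\theta$. ■

**Corollary 1** *For either search problem in Theorem 5, the following hold.*

1. *For $0<\alpha<1$, time $O^*(F_k^{\alpha})$ is achievable if and only if satisfiability on width $p$ can be decided in time $O^*(2^{\alpha p})$. Under pw-SETH, it is not achievable.*
2. *Time $O^*(\beta^k)$ is achievable for some constant $\beta$ if and only if satisfiability on width $p$ can be decided in time $O^*(2^{O(p/\log p)})$.*
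3. *Time $O^*((1-\varepsilon)^kF_k)$ is achievable for some $0<\varepsilon<1$ if and only if satisfiability on width $p$ can be decided in time $O^*(2^{p-\Omega(p/\log p)})$.*

**Proof** At $p=\lceil\log_2F_k\rceil$ we have $p/\log_2p=(1+o(1))k$. Apply Theorem 5 with $T(p)$ equal, for large $p$, to $2^{\alpha p}$, $2^{cp/\log_2p}$ and $2^{p-cp/\log_2p}$, where $c>0$ is a constant. ■

## 5. Discussion and Conclusion

A cut of $k$ edges with distinct endpoints has $2F_k$ combinations of directions and nested ancestral constraints. We have shown that an algorithm can process them at polynomial cost each. We have also shown that all but a polynomial factor of them can serve as the memory of an arbitrary satisfiability computation. The second fact holds for BDeu scores of binary data and maximum degree three. That degree is the smallest possible, since graphs of maximum degree two have cutwidth at most two.

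The single-exponential behavior observed by Kojima et al. (2010) therefore has a high price as a worst-case guarantee. Every CNF formula on $p$ variables has width at most $p$, so such a guarantee would decide formulas with any number of clauses, of any length, in time $O^*(2^{O(p/\log p)})$. This is consistent with their experiments, because our data sets are designed to be hard and need not resemble samples from benchmark networks.

The hardness direction also applies when clusters are merged along an arbitrary tree, and when the parameter is pathwidth or treewidth. A layout of width $k$ and maximum degree three supplies each of these decompositions with width at most $\max\{k,3\}$. Our matching upper bound and the reduction to satisfiability are proved only for layouts. A general merge involves three cuts at once, and its exact cost remains open.

## Appendix A.

We prove Lemma 3. Write $a\rhd b$ if letter $b$ may follow letter $a$ in an admissible word. At position $0$ we place a dummy letter $\star$, which every first letter may follow. Put $C=2K$.

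The weights defined below depend only on the digit of a letter, by symmetry between the signs. Letters of opposite signs are always compatible. Consequently, the total weight of the successors of a letter is between one half and all of the total weight at the next position. The same holds for predecessors. In both constructions, the values of $U_i$ at a fixed position therefore differ by a factor of at most two.

**From bits to words.** Set $V_K(b)=C$ for both letters $b$ at position $K$. For $i=K,\dots,1$, define

$$U_{i-1}(a)=\sum_{b:\,a\rhd b}V_i(b),\qquad V_{i-1}(a)=\big\lfloor U_{i-1}(a)/2^{\ell_i}\big\rfloor,$$

where $\ell_i$ is the largest integer with $2^{\ell_i}C\le\min_aU_{i-1}(a)$. By induction, $C\le V_i<4C$ and $1\le2^{\ell_i}\le8K$. Since position $0$ has a single letter, $V_0(\star)<2C$.

A state at position $i$ is a pair $(b,y)$ with $0\le y<V_i(b)$. The initial state is $(\star,0)$, and field $i$ has $\ell_i$ bits. For each letter $a$ at position $i-1$, we have $2^{\ell_i}V_{i-1}(a)\le U_{i-1}(a)$. We can therefore fix an injection from pairs consisting of a carry $y<V_{i-1}(a)$ and a field value to states $(b,y')$ with $a\rhd b$.

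The transducer applies this injection and outputs $b$. Its output is admissible. Given the output and the final state, the injections can be inverted from right to left, so the transducer is a code.

Each rounding retains at least a fraction $1-1/C$ of the value. With $p=\sum_i\ell_i$, induction over the positions and Lemma 1 give

$$2^pV_0(\star)\ge(1-1/C)^K\,C\cdot2F_K\ge CF_K.$$

Hence $2^p\ge F_K/2$.

**From words to bits.** Now set $V_0(\star)=C$. For $i=1,\dots,K$, define

$$U_i(b)=\sum_{a:\,a\rhd b}V_{i-1}(a),\qquad V_i(b)=\big\lceil U_i(b)/2^{\ell_i}\big\rceil,$$

where $\ell_i$ is the largest integer with $2^{\ell_i}C\le\min_bU_i(b)$. Then $C\le V_i\le4C$ and $1\le2^{\ell_i}\le8K$. States are pairs as before.

For each letter $b$ at position $i$, number the preceding states $(a,y)$ with $a\rhd b$ by the integers $0\le z<U_i(b)$. On reading $b$ in the state numbered $z$, the transducer outputs the $\ell_i$ bits of $z\bmod2^{\ell_i}$ and moves to $(b,\lfloor z/2^{\ell_i}\rfloor)$. The new state and the output determine $b$ and the old state. Thus this transducer is also a code.

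Each rounding multiplies the value by at most $1+1/C$. With $p'=\sum_i\ell_i$, we get

$$2^{p'}\sum_bV_K(b)\le(1+1/C)^K\,C\cdot2F_K\le4CF_K.$$

There are two letters at position $K$, so the sum on the left is at least $2C$. Hence $2^{p'}\le2F_K$.

Both transducers have $O(K^2)$ states at each position, and their tables can be computed in polynomial time. ■
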